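# The price of good orderings in rewrite-based satisfiability procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superposition decides the satisfiability of ground literals in the theory of arrays when its ordering is *$\mathcal A$-good*: compound terms exceed constants, and constants are ranked by sort. We ask what these two conditions cost in proof length, and answer for the benchmark SWAP$(n)$ of Armando, Bonacina, Ranise and Schulz. We consider their calculus, which has no splitting rule, on flattened input. For all but an exponentially small fraction of the instances, the shortest refutation under the best ordering has length $2^{\Theta(n\log n)}$ if both conditions are imposed, $2^{\Theta(n)}$ if only the first is, and $O(n)$ if neither is. For STOREINV$(n)$, the two conditions force $2^n$ clauses, while the first alone allows $O(n^2)$. The lower bounds hold for every search plan.

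## 1. Introduction

A complete first-order inference system becomes a decision procedure once it is known to terminate. Armando, Ranise and Rusinowitch [2003] and Armando, Bonacina, Ranise and Schulz [2009] proved that the superposition calculus $\mathcal{SP}$ terminates on satisfiability problems in several theories of data structures. The rules are left unchanged, and only the term ordering is restricted. For the theory $\mathcal A$ of arrays there are two restrictions:

- **(G1)** every compound term is greater than every constant;
- **(G2)** array constants are greater than element constants, which are greater than index constants.

We call an ordering *good* if it satisfies (G1), and *$\mathcal A$-good* if it satisfies both.

The 2009 paper also introduced the benchmarks SWAP and STOREINV, now part of SMT-LIB. Without an added lemma, none of the systems it tested solved the valid instances of SWAP(10). STOREINV was solved much faster by a strategy whose ordering violates (G2). The authors suggested theory-specific search plans as a way to improve performance.

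This raises a question: *how much of the difficulty is caused by the termination conditions themselves?* We show that each condition has a cost that no search plan can recover. Our results concern many-sorted $\mathcal{SP}$ on flattened input, without splitting or added lemmas, under the conventions of Section 2. They include:

- A method for bounding the length of refutations from below under all good orderings (Section 3).
- Three regimes for SWAP$(n)$ (Sections 4 and 5). For almost all instances, the best $\mathcal A$-good ordering needs $2^{\Theta(n\log n)}$ clauses and the best good ordering needs $2^{\Theta(n)}$. A lexicographic path ordering that is not good needs $O(n)$.
- A separation for STOREINV$(n)$ (Section 6). Every $\mathcal A$-good ordering needs at least $2^n$ clauses, and some good ordering needs $O(n^2)$.

In the lower bounds, the ordering may be chosen after the instance. The linear refutations rewrite with maximal literals $c\simeq x$, where $x$ is a variable. Such literals are what *variable-inactivity*, a hypothesis of the modularity theorem of Armando et al. [2009], is designed to exclude.

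### 1.1 Previous work

Complexity results for rewrite-based procedures have been upper bounds. They are exponential for arrays [Armando et al. 2003; Lynch and Morawska 2002], and polynomial for records and integer offsets [Bonacina and Echenim 2008]. Satisfiability for extensional arrays is NP-complete [Stump et al. 2001], but this says nothing about a particular benchmark. We know of no earlier lower bound for SWAP or STOREINV.

For DPLL($T$) with a fixed set of atoms, exponential bounds go back to the diamond formulas [Strichman et al. 2002; Bjørner et al. 2008]. Hadarean, Horn and King [2015] gave a general criterion based on non-interfering assignments. We borrow their plan of charging each assignment to the first clause that it falsifies. Their criterion does not apply to $\mathcal{SP}$, which creates new atoms and non-ground clauses, and new atoms can shorten proofs greatly [Robere et al. 2018].

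Ordering restrictions are known to cost exponentially in propositional resolution [Bonet et al. 2000]. Cutting a proof at a threshold of the ordering, as we do, is a familiar device in that setting; see Singh et al. [2026] for a recent use. What is new here is an invariant that survives rewriting and equational factoring across the threshold, however the sorts are interleaved.

## 2. Background

There are three sorts: arrays, indices and elements. We write $\alpha[j]$ for $\mathrm{select}(\alpha,j)$. Only $x,y_1,y_2,y_3$ denote variables. The presentation $\mathcal A$ consists of

$$\mathrm{store}(y_1,y_2,y_3)[y_2]\simeq y_3,\qquad \mathrm{store}(y_1,y_2,y_3)[x]\simeq y_1[x]\ \vee\ y_2\simeq x .$$

An *ordering* $\succ$ is a simplification ordering that is total on ground terms. The literals $s\simeq t$ and $s\not\simeq t$ are compared as the multisets $\{s,t\}$ and $\{s,s,t,t\}$. LPO stands for lexicographic path ordering.

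Armando et al. state (G1) for ground terms, but their case analysis also uses $\alpha[x]\succ c$. We therefore read (G1) as covering all compound terms. It holds for any LPO with the function symbols above the constants.

The expansion rules of $\mathcal{SP}$ are as follows, where $\sigma$ is the most general unifier of $s$ and $s'$, and $\bowtie$ is $\simeq$ or $\not\simeq$.

- *Superposition and paramodulation.* From $D\vee s\simeq t$ and $C\vee l\langle s'\rangle\bowtie r$, infer $(C\vee D\vee l\langle t\rangle\bowtie r)\sigma$. The subterm $s'$ of $l$ is not a variable, $s\sigma\not\preceq t\sigma$ and $l\sigma\not\preceq r\sigma$. Under $\sigma$, neither displayed literal is $\preceq$ another literal of its premise.
- *Reflection.* From $C\vee s\not\simeq s'$, infer $C\sigma$, if the displayed literal is maximal under $\sigma$.
- *Equational factoring.* From $C\vee s\simeq t\vee s'\simeq t'$, infer $(C\vee t\not\simeq t'\vee s\simeq t')\sigma$, if $s\sigma\not\preceq t\sigma$ and $s\simeq t$ is maximal under $\sigma$.

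The contraction rules are subsumption, simplification by oriented unit equations, and deletion of *trivial* clauses, those containing a literal $t\simeq t$. We assume that trivial clauses are deleted at once and that repeated literals are merged. The *length* of a refutation is the number of clauses, input or generated, up to the empty clause.

An instance of SWAP$(n)$ has $n$ *levels*. Level $m$ swaps two positions $g_m,h_m\in\{i_1,\dots,i_n\}$. The swaps are applied to an array $a$ twice, in a *left chain* and a *right chain*. At each level, each chain chooses an order $(c,d)$ of the two positions. The instance asserts that the two results are equal.

After negation, elimination of extensionality and flattening, level $m$ of the left chain becomes

$$a_{m-1}[c]\simeq u_{m,c},\qquad a_{m-1}[d]\simeq u_{m,d},$$
$$\mathrm{store}(a_{m-1},c,u_{m,d})\simeq a'_m,\qquad \mathrm{store}(a'_m,d,u_{m,c})\simeq a_m .$$

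The right chain has $b,v$ in place of $a,u$, and both $a_0$ and $b_0$ stand for $a$. The goal, with a Skolem constant $k$, is

$$a_n[k]\simeq e,\qquad b_n[k]\simeq e',\qquad e\not\simeq e'.$$

We identify the instance with this set $S$ of literals. A refutation of it is a refutation of $\mathcal A\cup S$. In a *random* instance, all positions and orders are chosen uniformly and independently.

## 3. Refutations under good orderings

In this section $\succ$ is good. The set $S$ consists of equations and inequations between constants, and of literals $\alpha[j]\simeq w$ and $\mathrm{store}(\alpha,c,w)\simeq\beta$, where all letters denote constants.

### 3.1 The generated clauses

A *constant clause* is a clause whose terms are all constants. We first redo the case analysis of Armando et al. [2009] without (G2).

**Lemma 1.** *In a derivation from $\mathcal A\cup S$, every nontrivial clause other than the axioms has one of the following forms, where $G$ is a constant clause:*

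1. *$G$;*
2. *$\alpha[j]\simeq w\vee G$ or $\mathrm{store}(\alpha,c,w)\simeq\beta\vee G$;*
3. *$\alpha[x]\simeq\beta[x]\vee j_1\simeq x\vee\dots\vee j_r\simeq x\vee G$.*

*A clause of form 1 rewrites only with the greater side of its greatest literal. A clause of form 2 or 3 rewrites only with a compound side of its first literal. Reflection and factoring apply only to form 1. The only nontrivial conclusions drawn from an axiom come from a clause $\mathrm{store}(\alpha,c,w)\simeq\beta\vee G$. They are its* hit clause *and its* pass clause,

$$\beta[c]\simeq w\vee G\qquad\text{and}\qquad\beta[x]\simeq\alpha[x]\vee c\simeq x\vee G .$$

*Proof:* We use induction on the derivation. In the axioms and in forms 2 and 3, the first literal exceeds the others, by (G1) and the subterm property. In the axioms and in form 2, its left side is the greater. No side of another literal unifies with a compound side of the first. This gives the claims on rewriting, reflection and factoring.

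The left sides of the axioms overlap only at the root, with trivial conclusions, and unify with no non-variable term of the other clauses. Their only proper non-variable subterm is the store term. Superposition into it gives the hit and pass clauses.

Replacing a constant by a constant preserves each form. Rewriting a compound term gives form 3 from two clauses of form 3, form 2 from forms 2 and 3, and form 1 from two clauses of form 2. ∎

There are finitely many such clauses, so (G1) alone suffices for termination. This fact is not new; compare Bonacina and Echenim [2007].

### 3.2 A lower-bound criterion

Fix a set $K$ of constants that is closed downward under $\succ$. Its members are *low*, and all other terms are *high*. A literal or clause is low if all its terms are.

An *arrangement* is an equivalence relation on $K$ that respects sorts. It gives each low clause a truth value. A *cell* is a term $\alpha[j]$ with $\alpha,j$ constants. In the next two definitions, only terms of the same sort are compared.

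**Definition 1.** A *colouring* for arrangements $\pi,\pi'$ gives each constant and each cell $t$ a nonempty set $\chi(t)$, subject to four conditions.

- **(C1)** Low constants, index constants and array constants have singleton colours. Two low constants have the same colour if and only if both $\pi$ and $\pi'$ relate them. The colour of $\alpha[j]$ depends only on $\chi(\alpha)$ and $\chi(j)$.
- **(C2)** If some $\chi(t)$ includes the colours of two low constants, then $\pi$ or $\pi'$ relates them.
- **(C3)** If two distinct high constants have the same colour $X$, the colour of every constant equals $X$ or is disjoint from it.
- **(C4)** If two store literals of $S$ agree in the colours of their array and index arguments, their results have the same colour.

We say that $t$ *fits* $s$ if $t$ is low and $\chi(t)\subseteq\chi(s)$, or if $t$ is high and $\chi(t)=\chi(s)$.

**Definition 2.** A colouring *accepts*:

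- a low equation, if it is true in $\pi$ or in $\pi'$;
- an equation $s\simeq t$ between constants or cells, with $s$ high, if $t$ fits $s$;
- an inequation between constants, if their colours are disjoint;
- a literal $\mathrm{store}(\alpha,c,w)\simeq\beta$, if
  - (a) some store literal of $S$ has the same colours in the places of $\alpha,c,\beta$,
  - (b) $\beta[c]\simeq w$ is accepted, and
  - (c) for each index constant $j$, at least one of $c\simeq j$ and $\beta[j]\simeq\alpha[j]$ is accepted.

Two arrangements are *independent* if some colouring for them accepts all of $S$.

Conditions (C1) and (C2) give two facts.

- **(F1)** A low literal is accepted if and only if it is true in $\pi$ or in $\pi'$.
- **(F2)** If $s$ and $t$ fit the same term, then $s\simeq t$ is accepted.

For (F2), use (C2) if both terms are low. Otherwise one of them is high and has the colour of the common term, so the other fits it.

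**Lemma 2.** *If there are $M$ pairwise independent arrangements, every refutation has length at least $M$.*

*Proof:* The empty clause is low, so for each arrangement the refutation has a first low clause that is false in it. Suppose that one clause $C$ is first for two independent arrangements $\pi,\pi'$. Then every earlier low clause is true in both.

Call a clause *safe* if each of its ground instances contains an accepted literal. We show by induction that all clauses up to and including $C$, except the axioms, are safe. For $C$ this contradicts (F1).

The literals of $S$ are accepted. Hit and pass clauses of a safe clause are safe by (b) and (c). Reflection removes a literal that is not accepted.

*Rewriting.* Consider a ground instance of any other superposition, paramodulation or simplification. Suppose $D\vee s\simeq t$ replaces $s$ by $t$ in the literal $L$ of $D'\vee L$. We may assume that $D$ and $D'$ contain no accepted literal, so that $s\simeq t$ and $L$ are accepted. There are four cases.

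- *$s$ is a low constant.* By Lemma 1, $D\vee s\simeq t$ is low. It precedes $C$, so it is true in both arrangements, whereas $D$ is false in both. Thus both arrangements relate $s$ and $t$, and Definition 2 does not distinguish them.
- *$s$ is a high constant.* Then $t$ fits $s$. Hence $\chi(t)\subseteq\chi(s)$, with equality for indices and arrays. So the replacement preserves the colours of cells and the acceptance of inequations. If $s\simeq r$ is accepted, then $r$ fits $s$, and $t\simeq r$ is accepted by (F2). These observations also preserve (a), (b) and (c).
- *$s$ is a cell.* Then $L$ is $s\simeq r$. Both $r$ and $t$ fit $s$, and (F2) applies.
- *$s$ is a store term.* Then $L$ is $s\simeq r$. By (a) and (C4), $r$ and $t$ have the same colour, and (F2) applies.

*Factoring.* A constant clause $D\vee s\simeq t\vee s\simeq t'$, with $s\succ t\succeq t'$, yields $D\vee t\not\simeq t'\vee s\simeq t'$. If $s$ is low, both clauses are low, and the claim follows from soundness and (F1).

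Let $s$ be high. We may assume that $t$ fits $s$ and that $\chi(t)$ meets $\chi(t')$, since otherwise the conclusion is safe. If $t$ is low, so is $t'$, and they have the same colour. If $t$ is high, (C3) applied to $s$ and $t$ gives $\chi(t')=\chi(s)$. In both cases $t'$ fits $s$, so $s\simeq t'$ is accepted. ∎

## 4. The SWAP benchmark: lower bounds

### 4.1 Patterns

A level is *crossed* if its two indices differ and the two chains store them in opposite orders.

**Definition 3.** A *pattern of width $N$* consists of $N$ index constants, the *pivots*, and four consecutive intervals of levels, the *passes*, such that:

1. some level before the first pass is crossed;
2. each pivot occurs in exactly four levels, one in each pass;
3. the other index of each such level, its *partner*, occurs in no other level.

**Lemma 3.** *There is $\gamma>0$ such that a random instance of SWAP$(n)$ has a pattern of width at least $\gamma n$ with probability $1-e^{-\Omega(n)}$.*

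*Proof:* Let $L=\lfloor n/5\rfloor$, and divide the last $4L$ levels into four equal passes. Each earlier level is crossed independently with probability $(1-1/n)/2$. So condition 1 fails with probability $e^{-\Omega(n)}$.

A given index meets conditions 2 and 3 with probability

$$(2L)^4\,\frac{(n-1)(n-2)(n-3)(n-4)}{n^8}\Bigl(1-\frac5n\Bigr)^{2n-8}\ \longrightarrow\ (2/5)^4e^{-10}.$$

Changing one of the $2n$ choices $g_m,h_m$ from $c$ to $d$ affects the status of at most five indices. Three are $c$, $d$ and the other index of level $m$. The other two are the index paired with the sole remaining occurrence of $c$, and the index paired with the sole previous occurrence of $d$, when these exist.

By McDiarmid's inequality [1989], a function of $2n$ independent variables with differences bounded by 5 falls $\lambda$ below its mean with probability at most $e^{-\lambda^2/(25n)}$. Apply this to the number of indices that meet conditions 2 and 3, with $\lambda$ half its mean. ∎

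Fix a pattern and a good ordering. Let $r^*$ be the greatest pivot, and let $K$ be the set of constants below $r^*$.

For a level $m$ that contains a pivot, write $r_m$ for the pivot and $f_m$ for its partner. Abbreviate $u_{m,r_m}$ and $v_{m,r_m}$ to $u_m$ and $v_m$. These elements are read at $r_m$ and stored at $f_m$. The level is *tame* if both are low, and *wild* otherwise.

In each of the first three passes, the level of $r^*$ divides the other pivot levels into two *blocks*, those before it and those after it. For a nonempty block $B$, let $m(B)$ be the first level of $r^*$ after $B$.

All arrangements and colourings in this section treat arrays in the same way. Corresponding arrays of the two chains are identified before the first crossed level, and all other arrays are distinct. Index constants are coloured by classes, and only pivots, partners and $k$ will lie in classes that are not singletons. In particular, the two indices of the first crossed level get different colours, so (C4) holds. Cells before the first pass will be coloured alike in both chains, as (C1) requires.

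For an index class $X$, cut each chain at the stores whose index lies in $X$. The cells $\alpha[j]$ with $j\in X$ and $\alpha$ in one piece form a *segment* of $X$. Its *writer* is the element stored at its start, if there is one. Its *readers* are the constants that $S$ equates to its cells. If each segment has a single colour, which its writer and readers fit, then all equations of $S$ are accepted.

### 4.2 Many high elements

Let $\mathrm{Bell}(t)$ be the number of partitions of a set of size $t$. Recall that $\mathrm{Bell}(t)\ge2^{t-1}$ and $\mathrm{Bell}(t)=2^{\Theta(t\log t)}$.

**Lemma 4.** *Let $U$ be a set of $t\ge1$ levels in a block $B$. Suppose that all $u_m$ with $m\in U$ are high, or that all $v_m$ with $m\in U$ are high. Then there are $\mathrm{Bell}(t)$ pairwise independent arrangements.*

*Proof:* By symmetry, assume that the $v_m$ are high. Put $m^*=m(B)$.

The pivots $r_m$ with $m\in U$ are distinct and low. For a partition $P$ of them, define $\pi_P$ by restricting the following classes to $K$. The index classes are those of $P$, the class $\{f_{m^*},k\}$, and singletons. The element classes are $\{v_{m^*},e'\}$ and its complement.

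Let $P\ne P'$. Choose $l<l'$ in $U$ such that exactly one of $P,P'$ relates $r_l$ and $r_{l'}$. Let $X$ be the class of $r_{l'}$ in the common refinement $P\wedge P'$, so that $r_l\notin X$. Let $l''$ be the first level of $U$ after $l$ whose pivot is in $X$.

Colour the indices by the classes of $P\wedge P'$, the classes $\{r^*,f_{l''}\}$ and $\{f_{m^*},k\}$, and singletons. Give the colour $\{1\}$ to $v_{l''}$, $v_{m^*}$, $e'$ and the following cells of the right chain:

- the part of a segment of $X$ that begins with the result of the store at $r_l$ on level $l$ and runs to the end of that segment, whose reader is $v_{l''}$;
- the segment of $\{r^*,f_{l''}\}$ written by $v_{l''}$, whose reader is $v_{m^*}$;
- the segment of $\{f_{m^*},k\}$ written by $v_{m^*}$, whose reader is $e'$.

All other elements and cells get $\{0\}$.

Condition (C1) holds because $r^*$ and $v_{l''}$ are high. All colours are singletons, so (C2) and (C3) hold. Every writer and reader fits its cell, and $e\not\simeq e'$ is accepted.

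The colour changes inside a segment only once, for the class $X$ at the store with index $r_l$. For every $j\in X$, the literal $r_l\simeq j$ is low and true in $\pi_P$ or in $\pi_{P'}$. So that store also satisfies (c). ∎

### 4.3 Many low elements

The second construction resembles a diamond formula. A stored value agrees with the left result in one arrangement and with the right result in the other. The ordering prevents these two facts from being combined.

**Lemma 5.** *Let $B$ be a block of the first pass with at least $t+1$ tame levels, and let $m_1=m(B)$. Suppose that, for some pivot $j\ne r^*$, its first level $m_2$ after $m_1$ is tame. Then there are $2^t$ pairwise independent arrangements.*

*Proof:* Let $T$ consist of $t$ tame levels of $B$ whose pivot is not $j$. For $\tau:T\to\{0,1\}$, give each element constant a value:

- $u_m$ and $v_m$ get $\tau(m)$, for $m\in T$;
- $u_{m_1},u_{m_2},e$ get $0$;
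- $v_{m_1},v_{m_2},e'$ get $1$;
- all others get $2$.

Let $\pi_\tau$ relate low elements of equal value. Its index classes are the restrictions to $K$ of $\{f_{m_1},j\}$, $\{f_{m_2},k\}$ and singletons.

Let $\tau\neq\tau'$. Choose $l\in T$ where they differ, and put $\omega=(\tau(l),\tau'(l))$. Colour the indices by the classes above, together with the class $\{r^*,f_l\}$.

Colour each element by the singleton containing its pair of values under $\tau$ and $\tau'$. We write $00$ for $(0,0)$, and so on. There is one exception: add $\omega$ to the colour of $u_{m_1}$ if that constant is high, and do the same for $v_{m_1}$.

Colour the segments of the left chain as follows.

| Class | Writer | Reader | Colour |
|---|---|---|---|
| $\{r_m\}$, $m\in T$ | none (first segment) | $u_m$ | $\chi(u_m)$ |
| $\{f_m\}$, $m\in T\setminus\{l\}$ | $u_m$ | none | $\chi(u_m)$ |
| $\{r^*,f_l\}$ | $u_l$ | $u_{m_1}$ | $\{00,\omega\}$ |
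| $\{f_{m_1},j\}$ | $u_{m_1}$ | $u_{m_2}$ | $\chi(u_{m_1})$ |
| $\{f_{m_2},k\}$ | $u_{m_2}$ | $e$ | $\{00\}$ |

Treat the right chain in the same way, with $v,e',11$ in place of $u,e,00$. All other segments get $\{22\}$.

Every listed writer and reader fits its segment, because the levels $l$ and $m_2$ are tame. The writers and readers of all other segments have colour $\{22\}$. The colours of $e$ and $e'$ are disjoint. Hence $S$ is accepted.

Condition (C1) holds because $r^*$ is high and the exception concerns only high constants. The only colours that are not singletons are $\{00,\omega\}$ and $\{11,\omega\}$. In each of them the two pairs agree in one coordinate, which gives (C2).

The only colour that two high elements can share is $\{22\}$. It is disjoint from all other colours, which gives (C3). ∎

**Theorem 4.1.** *Let an instance of SWAP$(n)$ have a pattern of width $N\ge7$. Every refutation under a good ordering has length at least $2^{\lfloor (N-1)/6\rfloor-1}$. Every refutation under an $\mathcal A$-good ordering has length at least $\mathrm{Bell}(\lceil (N-1)/2\rceil)$.*

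*Proof:* By Lemma 2, it suffices to find that many independent arrangements. The first pass has a block $B$ with at least $(N-1)/2$ levels. Under (G2) all elements are high, so Lemma 4 gives the second claim.

For the first claim, put $t=\lfloor (N-1)/6\rfloor$. If some block has $2t-1$ wild levels, then $t$ of them have a high element in the same chain, and Lemma 4 applies.

Otherwise every block has at most $2t-2$ wild levels, so $B$ has more than $t$ tame ones. The level $m(B)$ lies in the first or second pass. Hence the next levels of the other $N-1$ pivots lie in three blocks. These blocks contain at most $6t-6<N-1$ wild levels, so one of those next levels is tame, and Lemma 5 applies. ∎

## 5. The SWAP benchmark: upper bounds

### 5.1 Case analysis under a good ordering

We organize the cases as in the model construction of Bachmair and Ganzinger [1994]. In this subsection the ordering is an LPO with select and store at the top of the precedence. They are followed by the array constants, which increase along each chain.

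Fix a set $\mathcal L$ of equations between distinct constants.

**Definition 4.** A *state* is a set $M\subseteq\mathcal L$ with a derived clause $\ell\vee D_\ell$ for each $\ell\in M$, where the literals of $D_\ell$ lie in $\mathcal L\setminus M$ and are smaller than $\ell$. A literal *holds* if it has been derived in disjunction with literals of $\mathcal L\setminus M$ only. A *round* derives a clause $C$ consisting of literals of $\mathcal L\setminus M$.

If $C$ is nonempty and $\ell$ is its greatest literal, the next state is
$$\{\ell'\in M:\ell'\prec\ell\}\cup\{\ell\},$$
with $C$ as the clause of $\ell$. We start from $M=\emptyset$. The sets $M$ increase lexicographically, with smaller literals more significant, so none recurs.

By (G1), each of the following moves takes at most two inferences.

- *Rewrite.* Use an equation of $M$ to replace its greater constant inside the compound side of a literal that holds.
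- *Hit.* If $\mathrm{store}(\alpha,c,w)\simeq\beta$ holds, so does $\beta[c]\simeq w$.
- *Pass.* If $\mathrm{store}(\alpha,c,w)\simeq\beta$ and $\beta[j]\simeq u$ hold, and $c\simeq j\in\mathcal L\setminus M$, then $\alpha[j]\simeq u$ holds.
- *Join.* If $\alpha[j]\simeq u$ and $\alpha[j]\simeq w$ hold for distinct $u,w$, so does $u\simeq w$.

**Lemma 6.** *Under some $\mathcal A$-good LPO, every instance of SWAP$(n)$ has a refutation of length $O(n^2(n+1)!)$.*

*Proof:* Put the elements above the indices, increasing with their level, with $e,e'$ greatest. Let $\mathcal L$ contain all equations between distinct index constants. Writing the greater side first, we maintain:

$(*)$ if $c\simeq d\in M$, every other literal $c\simeq d'$ in $M$ or in some $D_\ell$ has $d'\prec d$.

Thus $M$ has at most one rule for each constant. So normal forms are unique, and there are at most $(n+1)!$ states.

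In a round, first normalize the indices of all read and store literals, in $O(n^2)$ steps. Pass the read of $e$ down the left chain until it meets a store with the same normal index. Hit and Join give $e\simeq w_1$, where $w_1$ is the stored element. Continue with the read that defines $w_1$, and so on, until a read reaches $a$. Do the same for $e'$.

Both chains apply the same transpositions to normal indices. Hence the two paths end with $a[j]\simeq w$ and $a[j]\simeq w'$ for the same $j$, and Join gives $w\simeq w'$.

Every constant on the two paths, except the least, is the greater side of one of the element equations obtained. By (G2), each of these equations is greatest in its clause. Starting from $e\not\simeq e'$, paramodulate into the greater side until the sides coincide. Reflection then gives a clause $C$ that completes the round.

Each literal of $C$ comes from some $D_\ell$ or relates two normal forms. So it obeys the bound in $(*)$. If $c\simeq d'$ is the greatest literal of $C$, any old rule for $c$ is greater still and is dropped. The clauses of the retained rules contain only constants below $c$. Hence $(*)$ is preserved.

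Since no state recurs, some round yields the empty clause. ∎

**Lemma 7.** *Under some good LPO, every instance of SWAP$(n)$ has a refutation of length $2^{O(n)}$.*

*Proof:* Put the elements below the indices, decreasing with their level, with $e,e'$ least. We derive the units $u_{m,j}\simeq v_{m,j}$ level by level, and finally $e\simeq e'$, which refutes the goal. Each unit is used to simplify the input. So we may assume that the two chains use the same element constants at all earlier levels.

Let $u,v$ be the current pair, read at index $j$. Let $\mathcal L$ consist of the nontrivial equations among:

- $u\simeq v$;
- $j\simeq c$, for each index $c$ of an earlier level;
- $g\simeq h$, $p\simeq q$, $p\simeq u$, $p\simeq v$, $q\simeq u$ and $q\simeq v$, for each earlier level, where $g,h$ are its indices and $p,q$ are the elements read at them.

Then $|\mathcal L|\le7n+1$, and $u\simeq v$ is its least literal. We stop when a round yields the unit $u\simeq v$, so this literal never enters $M$. No round below yields the empty clause. It therefore suffices to perform each round in $O(n)$ steps.

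A round ends as soon as a literal of $\mathcal L\setminus M$ holds. So we may assume that every literal of $\mathcal L$ shown to hold along the way lies in $M$, and aim to show that $u\simeq v$ holds.

Call $c$ *close* if $c=j$ or $j\simeq c\in M$. Pass both reads down through the stores whose index is not close. If both reach $a$, apply Join.

Otherwise they stop at the same level, with indices $g,h$ and elements $p,q$. Rewrite, Hit and Join give $w\simeq u$ and $w'\simeq v$, with $w,w'\in\{p,q\}$. If $w=w'$, superposing the clauses of these two members of $M$ gives $u\simeq v$.

If $w\ne w'$, then $g$ and $h$ are distinct and both close. If $j$ exceeds both, superposing the clauses of $j\simeq g$ and $j\simeq h$ shows that $g\simeq h$ holds, so it lies in $M$. In every case, therefore, equations of $M$ rewrite $g$ and $h$ to a common constant. Rewrite and Join, applied to the reads of that level, give $w\simeq w'$.

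By symmetry let $w\succ w'$. Superposition on $w$ gives $w'\simeq u$, and superposition on $w'$ then gives $u\simeq v$. ∎

### 5.2 An ordering that is not good

**Lemma 8.** *Under some LPO, every instance of SWAP$(n)$ has a refutation of length $O(n)$.*

*Proof:* Take the precedence

$$\text{indices}>\text{elements}>\mathrm{select}>\mathrm{store}>a>a'_1>b'_1>a_1>b_1>a'_2>\cdots .$$

A ground read or store term still exceeds the constant that names it. However, $\alpha[x]$ is now incomparable with every index and element constant. A literal can be $\preceq$ another only if each of its sides is $\preceq$ some side of the other. These facts give the ordering conditions of the steps below.

We derive the unit $E_m$, namely $a_m[x]\simeq b_m[x]$, in $O(1)$ steps per level. The unit $E_n$ refutes the goal in $O(1)$ further steps.

Fix $m$, write $E$ for $E_m$, and let $h\succeq g$ be the indices of the level. From $E_{m-1}$, or directly if $m=1$, derive $u_{m,c}\simeq v_{m,c}$ for $c=g,h$, and simplify. Both chains now store the same constant $p$ at $h$ and the same constant $q$ at $g$.

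Superpose $E_{m-1}$, if $m>1$, and the four pass clauses, eliminating the arrays in decreasing order. This gives

$$E\vee g\simeq x\vee h\simeq x.\tag{1}$$

We use two operations. In both, $R$ and $R'$ consist of literals $d\simeq x$ and literals between elements.

- *Generalize.* Suppose we have $E\vee c\simeq x\vee R$, where each $d\simeq x$ in $R$ has $d\prec c$. Superposition into a unit $\alpha[c]\simeq w$, replacing $c$ by $x$, gives $\alpha[x]\simeq w\vee E\vee R$.
- *Absorb.* Suppose we have $a_m[x]\simeq w\vee E\vee R$ and $b_m[x]\simeq w'\vee E\vee R'$. Factoring the first gives $w\not\simeq b_m[x]\vee E\vee R$. Paramodulating the second into this gives $w\not\simeq w'\vee E\vee R\vee R'$.

If $g=h$, generalize the hit units of the two second stores, absorb, and reflect. This gives $E$. Now let $h\succ g$, and let $J$ be $p\not\simeq p\vee q\not\simeq q$.

1. Use (1) to generalize the two hit units at $h$. In a chain that stores at $h$ first, carry the result through the second store with its pass clause. Absorbing gives $E\vee g\simeq x\vee p\not\simeq p$.
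2. Use this clause in the same way on the hit units at $g$. The result is $E\vee J$ or $E\vee h\simeq x\vee J$.
3. In the latter case, units at either index can now be generalized with side literals from $E\vee J$ only. Generalize the hit units of the two second stores and absorb. The result is contained in $E\vee J\vee p\not\simeq q$.
4. If $p\not\simeq q$ is present, generalize $a_{m-1}[g]\simeq p$ and $a_{m-1}[h]\simeq q$, and superpose the results. This gives $E\vee J\vee p\simeq q$.

The literal $E$ does not block inferences on literals between $p$ and $q$. Say $p\succ q$; the other case is symmetric. Remove $p\not\simeq p$ by reflection. If step 4 was needed, paramodulate $p\simeq q$ into $p\not\simeq q$. Reflection on $q\not\simeq q$ leaves $E$. ∎

**Theorem 5.1.** *With probability $1-e^{-\Omega(n)}$, the shortest $\mathcal{SP}$-refutation of a random flattened instance of SWAP$(n)$ has length*

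1. *$2^{\Theta(n\log n)}$, when minimized over all $\mathcal A$-good orderings;*
2. *$2^{\Theta(n)}$, when minimized over all good orderings;*
3. *$O(n)$, when minimized over all orderings.*

*The upper bounds hold for every instance.*

*Proof:* The lower bounds follow from Lemma 3 and Theorem 4.1. The upper bounds are Lemmas 6, 7 and 8. ∎

## 6. The STOREINV benchmark

STOREINV$(n)$ exchanges the contents of two arrays at positions $i_1,\dots,i_n$. It asserts that the arrays were equal if the results are. Its flattened negation contains, for $1\le m\le n$,

$$a_{m-1}[i_m]\simeq u_m,\qquad b_{m-1}[i_m]\simeq v_m,$$
$$\mathrm{store}(a_{m-1},i_m,v_m)\simeq a_m,\qquad \mathrm{store}(b_{m-1},i_m,u_m)\simeq b_m .$$

It also contains $a_n\simeq b_n$, $a_0[i_0]\simeq v_0$, $b_0[i_0]\simeq u_0$ and $u_0\not\simeq v_0$. Here $a_0,b_0$ are distinct constants, and $i_0$ is the Skolem constant.

**Theorem 6.1.** *Under every $\mathcal A$-good ordering, every $\mathcal{SP}$-refutation of flattened STOREINV$(n)$ has length at least $2^n$. Under some good LPO, there is one of length $O(n^2)$.*

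*Proof:* For the lower bound, let $K$ be the set of index constants, which is closed downward by (G2). For $I\subseteq\{1,\dots,n\}$, let $\pi_I$ have the class $\{i_0\}\cup\{i_m:m\in I\}$ and otherwise singletons.

Let $I\neq I'$, and let $l$ belong to exactly one of them. Colour the indices by the classes of $\pi_{I\cap I'}$, and let $X$ be the class of $i_0$. Give the arrays distinct colours, except that $a_n$ and $b_n$ share one.

For each $m<l$, give the colour $\{1\}$ to the cells at $X$ in exactly one of $a_m,b_m$. Start with $a_0$, and change chains at each $m\in I\cap I'$. All other cells get $\{0\}$, and each element gets the colour of the cell that it reads.

Conditions (C1)–(C4) hold. The only store that changes a cell outside its own index class is at level $l$. It satisfies (c), because $i_l\simeq j$ is true in $\pi_I$ or in $\pi_{I'}$ for each $j\in X$. So all input literals are accepted, and Lemma 2 applies.

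For the upper bound, take the precedence

$$\mathrm{select}>\mathrm{store}>a_0>b_0>\dots>a_n>b_n>i_n>u_n>v_n>\dots>i_0>u_0>v_0 .$$

We derive $u_m\simeq v_m$ for $m=n,\dots,0$, each in $O(n)$ steps. Put
$$G_l=\bigvee_{m<r\le l}i_r\simeq i_m,\qquad H_l=(u_m\simeq v_m\vee G_l).$$

The units $a_m[i_m]\simeq v_m$ and $b_m[i_m]\simeq u_m$ are hit clauses or input literals. For $m\le l\le n$, the pass clauses give

$$a_l[i_m]\simeq v_m\vee G_l,\qquad b_l[i_m]\simeq u_m\vee G_l.\tag{2}$$

Together with $a_n\simeq b_n$, these give $H_n$.

For $l>m$, the greatest literal of $H_l$ is $i_l\simeq i_m$. Superpose it into the two reads of level $l$, and superpose the results with (2) for $l-1$. This gives
$$u_l\simeq v_m\vee H_{l-1}\qquad\text{and}\qquad v_l\simeq u_m\vee H_{l-1}.$$
The first literal of each clause is its greatest. Rewriting with the unit $u_l\simeq v_l$ and superposing on $v_l$ gives $H_{l-1}$.

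Finally, $H_m$ is the required unit. For $m=0$ it contradicts $u_0\not\simeq v_0$. ∎

## 7. Discussion

The two parts of $\mathcal A$-goodness play different roles. Condition (G2) is not needed for termination. Yet it raises the cost of STOREINV from at most quadratic to exponential, and that of SWAP from $2^{\Theta(n)}$ to $2^{\Theta(n\log n)}$. Condition (G1) secures termination by keeping every literal $c\simeq x$ from being maximal. The same restriction blocks the use of clause (1), and so blocks the universally quantified lemmas $E_m$ that make the linear proof work.

Theorem 5.1 limits what theory-specific search plans can achieve. On almost all instances of SWAP, no clause selection heuristic and no precedence compatible with (G1) gives subexponential behaviour. One must give up (G1), extend the calculus, or change the input. Armando et al. [2009] did the last when they added a commutativity lemma.

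The constants in the lower bounds for SWAP are small, so the results do not predict run times at the sizes used in the experiments. The upper bounds exhibit particular derivations, which an existing prover need not find. We do not claim that $\mathcal{SP}$ terminates on all array problems under the ordering of Lemma 8.

Two questions remain. One is whether a bounded use of Generalize and Absorb can be built into a terminating strategy while retaining the combination results that rest on variable-inactivity. The other is whether colourings extend to calculi with splitting. There, an assumed index equation can rewrite without being the greatest literal of a derived clause, so the first rewriting case in the proof of Lemma 2 no longer applies.

## References

Armando, A., Bonacina, M. P., Ranise, S., and Schulz, S. 2009. New results on rewrite-based satisfiability procedures. *ACM Trans. Comput. Log.* 10(1). arXiv:cs/0604054.

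Armando, A., Ranise, S., and Rusinowitch, M. 2003. A rewriting approach to satisfiability procedures. *Inf. Comput.* 183(2).

Bachmair, L. and Ganzinger, H. 1994. Rewrite-based equational theorem proving with selection and simplification. *J. Log. Comput.* 4(3).

Bjørner, N., Dutertre, B., and de Moura, L. 2008. Accelerating lemma learning using joins: DPLL(⊔). In *LPAR*, short papers.

Bonacina, M. P. and Echenim, M. 2007. Rewrite-based decision procedures. *Electron. Notes Theor. Comput. Sci.* 174(11).

Bonacina, M. P. and Echenim, M. 2008. On variable-inactivity and polynomial T-satisfiability procedures. *J. Log. Comput.* 18(1).

Bonet, M. L., Esteban, J. L., Galesi, N., and Johannsen, J. 2000. On the relative complexity of resolution refinements and cutting planes proof systems. *SIAM J. Comput.* 30(5).

Hadarean, L., Horn, A., and King, T. 2015. A concurrency problem with exponential DPLL(T) proofs. arXiv:1506.01602.

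Lynch, C. and Morawska, B. 2002. Automatic decidability. In *LICS*.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

Robere, R., Kolokolova, A., and Ganesh, V. 2018. The proof complexity of SMT solvers. In *CAV*.

Singh, S., Liew, V., Vinyals, M., and Ganesh, V. 2026. Proofdoors and efficiency of CDCL solvers. arXiv:2603.26286.

Strichman, O., Seshia, S. A., and Bryant, R. E. 2002. Deciding separation formulas with SAT. In *CAV*.

Stump, A., Barrett, C. W., Dill, D. L., and Levitt, J. 2001. A decision procedure for an extensional theory of arrays. In *LICS*.
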